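# Short Tests Provably Replace Learned Features in Markov Decision Processes with Neural Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with neural dynamics, the transition density is a Gaussian kernel between two unknown feature maps with values in an $m$-dimensional ball of radius $R$. The existing guarantee requires these maps to lie in classes with small covering numbers. We let them be arbitrary and compete with all nonstationary policies built from a finite class of decision rules. With $A$ actions and features shared across steps, we show that the minimax sample complexity is

$$\epsilon^{-2}A^{(1+o(1))\ell},\qquad \ell=\left(\frac{(m+1)^2}{m\,(m!)^{1/m}}\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{m/(m+1)},$$

up to the logarithm of the class size. The leading constant is exact and does not involve $R$. If actions must be uniformly random, the exponent for policy evaluation grows by exactly the factor $2^{1/(m+1)}$. If features may change between steps, the rate becomes $\epsilon^{-2-\log A/\log\coth(R^2)+o(1)}$, which does not involve $m$. The main tool is a contraction theorem for products of noncommuting transition operators.

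**Keywords:** Reinforcement Learning, Agnostic Policy Learning, Minimax Rates.

## 1 Introduction

Zheng et al. (2023) introduced MDPs with neural dynamics, in which the next state has density proportional to $\exp(-\|\phi(s,a)-\psi(s')\|_2^2/2)$. Their algorithm estimates $\phi$ and $\psi$, and their analysis uses the spectrum of the Gaussian kernel to avoid the Eluder dimension. It still needs known classes that contain the true features and rewards. Their log-covering numbers must be $\widetilde O(\epsilon^{-\gamma})$ for some $\gamma<1/2$.

The features of an environment can be far more complicated than a good policy for it. If they are arbitrary, no finite sample can estimate them. General methods for policy search then pay exponentially in the horizon or the rank, or pay an extra power of $1/\epsilon$ set by the mixing time. This leads to our question:

*What is the Gaussian structure of neural dynamics worth to a learner who cannot learn the features?*

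The answer comes from comparing two time scales. The process forgets its past to accuracy $\epsilon$ within order $\log(1/\epsilon)$ steps. With shared features, however, it can *conceal* its past for only about $\ell\ll\log(1/\epsilon)$ steps. To keep a signal hidden, it must move that signal into a new direction of the kernel space at almost every step, and the Gaussian kernel has few strong directions.

**Contributions.** First, we prove that when two state distributions can be distinguished through expected rewards, the best distinguishing sequence of rules has length at most $(1+o(1))\ell$ (Theorem 5.1). Second, we turn this into an exploration algorithm and prove a lower bound with the same leading constant (Theorem 5.2). Third, we determine the cost of giving up exploration (Theorem 5.3) and of letting the features vary with the step (Theorem 5.4).

### 1.1 Related Work

Agnostic policy search by importance sampling costs $A^H$ at horizon $H$ (Kearns et al., 1999). Later work studies the roles of the policy class and of resets (Jia et al., 2023; Krishnamurthy et al., 2025; Li, 2026). Two papers are closest to ours. Sekhari et al. (2021) extrapolate the rewards of stationary policies in low-rank MDPs by the Cayley–Hamilton theorem. Hu and Wager (2023) determine the off-policy evaluation rate under mixing alone. Appendix A compares the bounds.

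Theorem 5.1 is a quantitative, infinite-dimensional relative of a classical fact: words shorter than $d$ decide the equivalence of two distributions in a $d$-state probabilistic automaton (Paz, 1971). Comparing matrix products in two norms is in the spirit of Bochi (2003). Describing distributions by test outcomes comes from conformance testing, automata learning and predictive state representations (Chow, 1978; Angluin, 1987; Littman et al., 2001). Our lower bounds adapt the contextual combination lock and random observation map of Sekhari et al. (2021).

### 1.2 Notation

Fix $m\ge1$, $R>0$ and $A\ge2$. Asymptotic notation may depend on these and on a fixed slack $\eta\in(0,1)$, but never on the MDP, the horizon or the policy class. The accuracy $\epsilon$ is always sufficiently small in this sense. Put

$$L=\log\frac1\epsilon,\qquad \rho=\tanh(R^2),\qquad \kappa=\frac{(m!)^{1/m}}{m+1},\qquad \ell_c(\epsilon)=\Big(\frac{(m+1)L}{mc\log L}\Big)^{m/(m+1)},$$

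and $\ell=\ell_\kappa(\epsilon)$. For fixed $t,c>0$,

$$n\sim t\,\ell_c(\epsilon)\quad\Longrightarrow\quad c\,n^{1+1/m}\log n\sim t^{1+1/m}L.\tag{1.1}$$

Let $\mathcal X\subset\mathbb R^m$ be the closed ball of radius $R$ about the origin, and let $K(x,y)=e^{-\|x-y\|_2^2/2}$. For a signed measure $x$, we write $\|x\|$ for the total mass of $|x|$.

## 2 Preliminary

The state space $\mathcal S$ is a Euclidean set of finite positive volume, which we normalize to one. The action set $\mathcal A$ has $A$ elements. An episode starts from an unknown distribution $\mu$ and has $H$ steps, with unknown deterministic rewards $r_h(s,a)\in[0,1]$. Values are normalized as $J(\pi)=H^{-1}\mathbb E_\pi\sum_h r_h(s_h,a_h)$.

A *rule* is a measurable map from states to action distributions. The learner is given a finite class $\Sigma$ of rules and competes with $\Sigma^H$. It may restart after any step, and we count steps. A learner is

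- *$\epsilon$-optimal* if it returns a Markov policy $\widehat\pi$ with $\max_{\pi\in\Sigma^H}J(\pi)-\mathbb EJ(\widehat\pi)\le\epsilon$;
- *$\epsilon$-accurate* if it returns estimates with $\mathbb E\max_{\pi\in\Sigma^H}|\widehat J(\pi)-J(\pi)|\le\epsilon$.

Maximizing $\widehat J$ makes an $\epsilon$-accurate learner $2\epsilon$-optimal. Our upper bounds produce estimates in $[0,1]$ with

$$\mathbb P\big(\max_\pi|\widehat J(\pi)-J(\pi)|>\epsilon/4\big)\le\epsilon/2,\tag{2.1}$$

which gives both properties.

## 3 Neural Dynamics with Arbitrary Features

We keep the transition model and norm bound of Zheng et al. (2023) and drop their function classes.

**Definition 3.1.** *An MDP has neural dynamics if its transition densities are*

$$\mathcal P_h(s'\mid s,a)=K\big(\phi_h(s,a),\psi_{h+1}(s')\big)/Z_h(s,a)$$

*for some measurable maps $\phi_h,\psi_{h+1}$ into $\mathcal X$. It has shared features if $\phi_h,\psi_{h+1},r_h$ do not depend on $h$.*

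The normalizer satisfies $Z_h\ge e^{-2R^2}$.

**Tests.** With shared features, let $P_\sigma$ and $r_\sigma$ be the transition operator and expected reward function of a rule $\sigma$. For a word $w=\sigma_1\cdots\sigma_k$ over $\Sigma$, put $P_w=P_{\sigma_1}\cdots P_{\sigma_k}$ and $\mu_w=\mu P_w$. A *test* is a nonempty word. Its outcome on a signed measure $x$ is

$$x[w\sigma]=\int r_\sigma\,\mathrm d(xP_w).$$

Thus $|x[t]|\le\|x\|$, $(xP_w)[t]=x[wt]$, and $J(\pi)=H^{-1}\sum_h\mu[\pi_1\cdots\pi_h]$.

**Two Properties of the Kernel.** Let $X_0$ be the space of signed measures on $\mathcal S$ with total mass zero. Let $\omega_j=\max_{x_1,\dots,x_j\in\mathcal X}\det[K(x_a,x_b)]$ and $\omega_0=1$.

**Lemma 3.2** (Contraction). *Any two next-state laws at a given step are within total variation distance $\rho$. Hence $\|xP_\sigma\|\le\rho\|x\|$ on $X_0$. Under a fixed Markov policy, changing the state law changes the expected reward $k$ steps later by at most $\rho^k$.*

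**Lemma 3.3** (Determinants). *As $j\to\infty$, $\log(1/\omega_j)\sim\kappa j^{1+1/m}\log j$. With shared features, any rules $\sigma_b$, vectors $x_b\in X_0$ and functionals $f_a\in X_0^*$ of norm at most one satisfy*

$$\big|\det[f_a(x_bP_{\sigma_b})]_{a,b\le j}\big|\le e^{2R^2j}\omega_j.$$

*Proof.* Both lemmas are proved in Appendix B. $\square$

## 4 Algorithm

**Motivation.** Importance sampling estimates all tests of length $n$ at a cost proportional to $A^n$. We use it from several starting distributions, reached by *roll-in* words. We then look for linear relations among these distributions. Theorem 5.1 guarantees that a relation which passes the short tests passes all tests.

Assume $H\ge L$ and set

$$\tau=\epsilon/L^{m+4},\qquad B=L^{m+1},\qquad n=\lceil(1+\eta)\ell_\kappa(\tau)\rceil,\qquad H_0=\min\{H,\lceil L^2\rceil\}.$$

**Sampling Scheme.** To *probe* a word $u$, run $u$ followed by $n+1$ uniform actions, in $N_0=\lceil4A^{n+1}\tau^{-2}L^2\log(2|\Sigma|)\rceil$ fresh episodes. Number the steps after $u$ from one. For each test $t=\sigma_1\cdots\sigma_k$ with $k\le n+1$, let $\widehat v_u(t)$ be the sample mean of $r(s_k,a_k)\prod_{i\le k}A\sigma_i(a_i\mid s_i)$. This is unbiased for $\mu_u[t]$.

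**Certificates.** Let $\mathcal U$ be the set of probed words. A *certificate* for $w=\sigma_1\cdots\sigma_k$ is a sequence $c^0,\dots,c^k\in\mathbb R^{\mathcal U}$. Here $c^0$ is the indicator of the empty word, and for all $i\ge1$ and all tests with $|t|\le n$,

$$\sum_uc^i_u=1,\qquad\|c^i\|_1\le B,\qquad\Big|\sum_uc^i_u\widehat v_u(t)-\sum_uc^{i-1}_u\widehat v_u(\sigma_it)\Big|\le6B\tau.\tag{4.1}$$

**Algorithm 1** (Exploration with Short Tests)

1. Probe the empty word.
2. Repeat at most $L^{m+2}$ times: if some word of length at most $H_0-n-1$ has no certificate, probe all its unprobed prefixes, including itself.
3. Write each test of length at most $H_0$ as $wt$, with $|w|\le H_0-n-1$ and $1\le|t|\le n+1$. Estimate $\mu[wt]$ by $\sum_uc^{|w|}_u\widehat v_u(t)$, clipped to $[0,1]$, using a certificate for $w$. Use zero if none exists.
4. Estimate each longer test by its last $H_0$ letters.
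5. Return the resulting $\widehat J$ and a maximizer over $\Sigma^H$.

**Remark 4.1** (Computation). Each certificate is a linear feasibility problem, but the algorithm enumerates words. Our results concern sample complexity only.

## 5 Theory

We begin with the structural result.

**Theorem 5.1** (Short Tests Suffice). *Let $n=\lceil(1+\eta)\ell\rceil$. In every MDP with shared features, for every $\Sigma$ and every $x\in X_0$,*

$$\sup_t|x[t]|\le\max\Big\{\max_{|t|\le n}|x[t]|,\ \epsilon\|x\|\Big\}.$$

*Proof.* See Appendix C. $\square$

No constant multiplies the right side, so errors on short tests are not amplified on long ones. This is what allows an exact leading constant below.

**Theorem 5.2** (Shared Features). *Let $H\ge L$, and consider all MDPs with shared features.*

*(i) For every $\Sigma$, Algorithm 1 is $\epsilon$-optimal and $\epsilon$-accurate, and uses at most $\epsilon^{-2}A^{(1+\eta+o(1))\ell}\log(2|\Sigma|)$ steps.*

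*(ii) For some $\Sigma$ with $|\Sigma|\le1/\epsilon$, every $\epsilon$-optimal or $\epsilon$-accurate learner needs $\epsilon^{-2}A^{(1-\eta-o(1))\ell}$ steps.*

*Proof.* See Appendices D.1 and E.2. $\square$

Since $\ell=o(L)$, arbitrary features cost only a factor $\epsilon^{-o(1)}$ over the parametric rate, at every horizon $H\ge L$. The next theorem shows that the roll-ins are needed for the optimal evaluation exponent.

**Theorem 5.3** (No Exploration). *In the setting of Theorem 5.2, require all actions to be uniformly random. An $\epsilon$-accurate learner exists with*

$$\epsilon^{-2}A^{(1+\eta+o(1))2^{1/(m+1)}\ell}\log(2|\Sigma|)$$

*steps. Even for a single rule, $\epsilon^{-2}A^{(1-\eta-o(1))2^{1/(m+1)}\ell}$ steps can be necessary.*

*Proof.* See Appendices D.2 and E.3. $\square$

Finally, we let the features depend on the step, as Zheng et al. (2023) do.

**Theorem 5.4** (Changing Features). *Let $H\ge L^2$ and $\vartheta=\log A/\log\coth(R^2)$, and consider all MDPs with neural dynamics. An $\epsilon$-optimal and $\epsilon$-accurate learner exists with $H\log(2H|\Sigma|)\,\epsilon^{-2-\vartheta-o(1)}$ steps. For some $\Sigma$ with $|\Sigma|\le\epsilon^{-\vartheta}$, either property requires $\epsilon^{-2-(1-\eta)\vartheta+o(1)}$ steps.*

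*Proof.* See Appendices D.3 and E.4. $\square$

These two exponents match when $H=\epsilon^{-o(1)}$.

**Remark 5.5** (Neural Policies). Changing every rule by at most $\delta$ in total variation, uniformly in the state, changes $J$ by at most $\delta/(1-\rho)$. The upper bounds therefore extend to infinite rule classes through a cover at scale $(1-\rho)\epsilon$. Only the policies need a covering number.

## 6 Proof Sketch of Theorem 5.1

Define $\|x\|_\star=\max\{\sup_t|x[t]|,\epsilon\|x\|\}$. No transition increases this norm. It suffices to show that any $n$ transitions halve it, because then no long test can attain the norm.

Suppose a trajectory of signed measures keeps half of its $\star$-norm. At each time, replace it by a nearby vector of nearly least total variation, and take a functional certifying this minimality. Pairing the functionals with the vectors gives an almost triangular matrix with unit diagonal, so its determinant is at least about $2^{-n}$.

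Lemma 3.3 bounds the same determinant by about $\omega_n$ times a product of ratios of successive norms. That product telescopes to at most $4/\epsilon$. Hence $\omega_n\ge\epsilon e^{-O(n)}$, which is false for $n=(1+\eta)\ell$. A few steps can spoil the triangular structure, and a second use of Lemma 3.3 shows that there are only $(\log L)^{O(1)}$ of them.

## References

- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*, 2003.
- T. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Software Eng.*, 1978.
- D. Fried. The zeta functions of Ruelle and Selberg I. *Ann. Sci. ENS*, 1986.
- Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.
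- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025.
- G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- M. Littman, R. Sutton and S. Singh. Predictive representations of state. *NeurIPS*, 2001.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
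- S. Zheng, L. Wang, S. Qiu, Z. Fu, Z. Yang, C. Szepesvári and Z. Wang. Optimistic exploration with learned features provably solves Markov decision processes with neural dynamics. *ICLR*, 2023.

# Appendix

## A Detailed Comparison with Earlier Work

**Comparison with Zheng et al. (2023).** Their bound corresponds to $\widetilde O(\epsilon^{-(2+2\gamma)/(1-2\gamma)})$ episodes and requires $\gamma<1/2$. We need no complexity assumption on features or rewards. They compete with the globally optimal policy using an optimization oracle, and our benchmark equals theirs when $\Sigma^H$ contains such a policy. Our upper bounds cover their fixed initial state, while our lower bounds use a random one.

**Comparison with Sekhari et al. (2021).** For stationary policies and rank $d$, they use $\widetilde O((H/d)^{4d}A^{3d}\epsilon^{-2})$ episodes, with unnormalized values. Neural dynamics generally have infinite rank. Truncating the kernel at accuracy $\epsilon$ leaves rank of order $(L/\log L)^m$, and our exponent $\ell$ is of the order of its $(m+1)$-th root. Their extrapolation also relies on powers of one operator, whereas Theorem 5.1 handles arbitrary products.

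**Comparison with Hu and Wager (2023).** Their partial-history importance weighting, combined with Lemma 3.2, gives the rate $\epsilon^{-2-\vartheta}$. The upper bound in Theorem 5.4 is their method. Our lower bound shows that Gaussian transitions attain this worst case if the features change. Theorem 5.2 removes the extra power of $1/\epsilon$ if they do not.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

This is a form of the contraction bound of Birkhoff (1957). The log-ratio of two next-state densities is $\langle x-x',\psi(s')\rangle$ plus a constant, with $x,x'\in\mathcal X$. The ratio therefore lies in an interval $[a,b]\ni1$ with $b/a=e^{4R^2}$. By convexity, the total variation distance is at most

$$\frac{(1-a)(b-1)}{b-a}\le\frac{a+b-2\sqrt{ab}}{b-a}=\tanh(R^2).$$

Every $x\in X_0$ is $\|x\|/2$ times a difference of probability measures. The remaining claims follow. $\square$

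### B.2 Proof of Lemma 3.3

The exponent $1+1/m$ is familiar from analytic transfer operators (Fried, 1986). We need the exact constant for this kernel.

List the multi-indices $\alpha^1,\alpha^2,\dots\in\mathbb N^m$ by increasing degree. Then $|\alpha^i|\sim(m!\,i)^{1/m}$. Since $|\alpha|!/m^{|\alpha|}\le\alpha!\le|\alpha|!$, every fixed $c>0$ satisfies

$$\log\frac{\alpha^i!}{c^{|\alpha^i|}}\sim\frac{(m!\,i)^{1/m}\log i}{m},\qquad\sum_{i\le j}\log\frac{\alpha^i!}{c^{|\alpha^i|}}\sim\kappa j^{1+1/m}\log j.\tag{B.1}$$

Expanding $e^{\langle x,y\rangle}$ and using the Cauchy–Binet formula gives

$$\det[K(x_a,x_b)]=e^{-\sum_a\|x_a\|_2^2}\sum_{|S|=j}\frac{\det[x_a^\alpha]_{a\le j,\,\alpha\in S}^2}{\prod_{\alpha\in S}\alpha!}.$$

**Upper bound on $\omega_j$.** Put $\lambda_\alpha=R^{2|\alpha|}/\alpha!$. For $\theta\in(0,1)$, the determinant is at most

$$(j!)^2\Big(\max_{|S|=j}\prod_{\alpha\in S}\lambda_\alpha\Big)^{1-\theta}\Big(\sum_\alpha\lambda_\alpha^\theta\Big)^j.$$

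The last sum converges. The $i$-th element of any $S$ has index at least $i$ in our list. Thus (B.1) gives $\log(1/\omega_j)\ge(1-\theta-o(1))\kappa j^{1+1/m}\log j$ for every $\theta$.

**Lower bound on $\omega_j$.** Keep only $S=\{\alpha^1,\dots,\alpha^j\}$. Draw all coordinates of all points independently from the arcsine law on $[-c,c]$, where $c=R/\sqrt m$. Column operations replace each $x^\alpha$ by the corresponding product of monic Chebyshev polynomials. These products are orthogonal, with squared norms at least $(c/2)^{2|\alpha|}$. Hence

$$\mathbb E\det[x_a^\alpha]^2\ge j!\prod_{\alpha\in S}(c/2)^{2|\alpha|},$$

and (B.1) gives the matching bound.

**Mixtures.** Cauchy–Schwarz for Gram determinants gives $|\det[K(x_a,y_b)]|\le\omega_j$. By multilinearity, signed measures $\zeta_a,\zeta_b'$ on $\mathcal X$ satisfy

$$\Big|\det\Big[\iint K\,\mathrm d\zeta_a\,\mathrm d\zeta'_b\Big]\Big|\le\omega_j\prod_a\|\zeta_a\|\prod_b\|\zeta_b'\|.\tag{B.2}$$

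The density of $xP_\sigma$ is $s'\mapsto\int K(y,\psi(s'))\,\zeta'(\mathrm dy)$ for some $\zeta'$ with $\|\zeta'\|\le e^{2R^2}\|x\|$. By Hahn–Banach, each $f_a$ acts on mean-zero densities by integration against a function bounded by one. Push that function, viewed as a density, forward by $\psi$ to obtain $\zeta_a$ with $\|\zeta_a\|\le1$. Now apply (B.2). $\square$

## C Proof of Theorem 5.1

**Proposition C.1** (Contraction in Every Invariant Norm). *Let $X$ be a real normed space, and let $\mathscr P$ be a family of linear maps $x\mapsto xP$ of norm at most $\rho$. Suppose that*

$$|\det[f_a(x_bP_b)]_{a,b\le j}|\le D_j\qquad\text{whenever }\|f_a\|,\|x_b\|\le1,\ P_b\in\mathscr P,\tag{C.1}$$

*where $\log(1/D_j)\sim cj^{1+1/m}\log j$. Let $n=\lceil(1+\eta)\ell_c(\epsilon)\rceil$, with $\epsilon$ below a threshold depending only on $\eta,\rho,(D_j)$. If a norm satisfies*

$$\epsilon\|x\|\le\|x\|_\star\le\|x\|\qquad\text{and}\qquad\|xP\|_\star\le\|x\|_\star\quad(P\in\mathscr P),$$

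*then $\|xP_1\cdots P_n\|_\star\le\|x\|_\star/2$ for all $x\in X$ and $P_1,\dots,P_n\in\mathscr P$.*

We use an elementary determinant bound.

**Lemma C.2.** *Let $\Lambda\ge1$. Suppose a $q\times q$ matrix has $|M_{aa}|\ge1$, $|M_{ab}|\le\Lambda$ for $b<a$, and $|M_{ab}|\le(25\Lambda)^{-(b-a)}$ for $b>a$. Then $|\det M|\ge2^{-q}$.*

*Proof.* Multiplying entry $(a,b)$ by $(5\Lambda)^{b-a}$ preserves the determinant. It makes each off-diagonal entry at most $5^{-|a-b|}$ in modulus. Divide each row by its diagonal entry. By Gershgorin's theorem, every eigenvalue now has modulus at least $1/2$. $\square$

*Proof of Proposition C.1.* Suppose instead that $\|x_0\|_\star=1$, $x_i=x_{i-1}P_i$ and $\|x_n\|_\star>1/2$.

**Step 1: Choosing vectors and functionals.** For $\theta\in[0,1/4]$, consider the best-approximation functional from interpolation theory,

$$d_i(\theta)=\inf\{\|z\|:\|z-x_i\|_\star\le\theta\}.$$

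It is nonincreasing in $\theta$ and takes values in $[1/4,1/\epsilon]$. Applying $P_i$ to a feasible vector shows that $d_i(\theta)\le\rho\,d_{i-1}(\theta)$.

Let $\Gamma=4\lceil(n+1)\log_2(4/\epsilon)\rceil=O(L^2)$, and split $[0,1/4]$ into intervals of length $1/\Gamma$. On one of them, say $[\theta,\theta+1/\Gamma]$, the sum $\sum_{i=0}^n\log_2d_i(\cdot)$ drops by at most one. Write $d_i=d_i(\theta+1/\Gamma)$, so that $d_i(\theta)\le2d_i$ for every $i$.

Choose $z_i$ with $\|z_i-x_i\|_\star\le\theta$ and $\|z_i\|\le3d_i$. For $i\ge1$, put $y_i=z_{i-1}P_i$. Then

$$\|y_i-x_i\|_\star\le\theta,\qquad\|y_i\|_\star\le2,\qquad\|y_i\|\le3d_{i-1}.\tag{C.2}$$

By Hahn–Banach, some functional $f_i$ with $\|f_i\|=1$ is at least $d_i$ on the $\star$-ball of radius $\theta+1/\Gamma$ about $x_i$. That ball contains $y_i\pm u/\Gamma$ whenever $\|u\|_\star\le1$. Therefore $f_i(y_i)\ge d_i+|f_i(u)|/\Gamma$ for all such $u$. The functional $g_i=f_i/f_i(y_i)$ thus satisfies

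$$g_i(y_i)=1,\qquad\|g_i\|\le1/d_i,\qquad|g_i(u)|\le\Gamma\|u\|_\star\quad(u\in X).\tag{C.3}$$

**Step 2: Few steps are slow.** Let $\beta=(150\Gamma)^{-2}$. Call $i\in\{2,\dots,n\}$ *slow* if $d_i>\beta d_{i-1}$ or $|g_{i-1}(y_i)|>\beta$. Set $\widetilde g_i=g_i$ in the first case and $\widetilde g_i=g_{i-1}/\beta$ otherwise. In both cases,

$$|\widetilde g_i(y_i)|\ge1,\qquad\|\widetilde g_i\|\le\frac1{\beta d_{i-1}},\qquad|\widetilde g_i(y_j)|\le\frac{2\Gamma}\beta\quad\text{for all }j.$$

Let $k=O(\log L)$ be the least integer with $\rho^k\le\beta^2/(150\Gamma)$. Take any slow indices $i_1<\dots<i_q$ spaced at least $k$ apart. For $b>a$, (C.2) gives

$$|\widetilde g_{i_a}(y_{i_b})|\le3\rho^{k(b-a)}/\beta\le(50\Gamma/\beta)^{-(b-a)}.$$

Apply Lemma C.2 with $\Lambda=2\Gamma/\beta$, and then (C.1) with $y_i=z_{i-1}P_i$. This yields

$$2^{-q}\le\big|\det[\widetilde g_{i_a}(y_{i_b})]\big|\le D_q(3/\beta)^q.$$

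Hence $q=O((\log L)^m)$. Selecting every $k$-th slow index shows that there are $O((\log L)^{m+1})=o(n)$ slow indices in all.

**Step 3: The remaining steps.** Now let $i_1<\dots<i_q$ be all $i\in\{1,\dots,n-1\}$ for which $i+1$ is not slow. Then $q\sim n$. Fix $b>a$.

If $i_b=i_a+1$, then $b=a+1$ and $|g_{i_a}(y_{i_b})|\le\beta$. Otherwise, (C.2) and (C.3) give

$$|g_{i_a}(y_{i_b})|\le3\prod_{i=i_a}^{i_b-2}\frac{d_{i+1}}{d_i}\le3\beta^{\max\{1,\,b-a-1\}},$$

because each selected index in the product contributes at most $\beta$. In either case, the entry is at most $3\beta^{(b-a)/2}\le(50\Gamma)^{-(b-a)}$.

All entries are at most $2\Gamma$ in modulus. Lemma C.2 and (C.1) now give

$$2^{-q}\le D_q\prod_{a=1}^q\frac{3d_{i_a-1}}{d_{i_a}}\le3^qD_q\frac{d_0}{d_n}\le\frac{4\cdot3^qD_q}{\epsilon}.$$

So $\log(1/D_q)\le L+O(n)=(1+o(1))L$. But (1.1) gives $\log(1/D_q)\sim(1+\eta)^{1+1/m}L$, a contradiction. $\square$

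*Proof of Theorem 5.1.* By Lemmas 3.2 and 3.3, Proposition C.1 applies on $X_0$ with $c=\kappa$ and

$$\|x\|_\star=\max\{\sup_t|x[t]|,\ \epsilon\|x\|\}.$$

A test longer than $n$ has the form $wt$ with $|w|=n$. Its outcome satisfies $|x[wt]|\le\|xP_w\|_\star\le\|x\|_\star/2$. Removing all such tests from the definition therefore leaves $\|x\|_\star$ unchanged. $\square$

## D Proofs of the Upper Bounds

We repeatedly use the following case of Bernstein's inequality. For $\tau\le1$, the average of $N$ independent copies of a variable in $[0,V]$ with mean at most one has error above $\tau$ with probability at most

$$2\exp(-N\tau^2/(4V)).\tag{D.1}$$

### D.1 Proof of Theorem 5.2(i)

The algorithm makes at most $3L^{m+4}$ probes, each on fresh episodes. Each probe estimates at most $(n+1)|\Sigma|^{n+1}$ tests. By (D.1), with probability at least $1-\epsilon/2$, every estimate satisfies $|\widehat v_u(t)-\mu_u[t]|\le\tau$. We work on this event.

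**Certificates give correct predictions.** Given a certificate for $w=\sigma_1\cdots\sigma_k$, put

$$x_i=\sum_uc^i_u\mu_u-\sum_uc^{i-1}_u\mu_uP_{\sigma_i}.$$

By (4.1), $x_i\in X_0$, $\|x_i\|\le2B$, and $|x_i[t]|\le8B\tau$ for $|t|\le n$. Theorem 5.1 at accuracy $\tau$ extends the last bound to every test. Moreover,

$$\sum_uc^k_u\mu_u-\mu_w=\sum_{i=1}^kx_iP_{\sigma_{i+1}\cdots\sigma_k}.$$

The prediction in line 3 therefore has error at most $(8k+1)B\tau=O(\epsilon/L)$. Line 4 is needed only when $H_0\ge L^2$. By Lemma 3.2, it adds an error of at most $\rho^{H_0-1}=o(\epsilon)$.

**Every word obtains a certificate.** We use the usual log-determinant potential (Srinivas et al., 2010). For nonempty $w$, the density of $\mu_w$ is $F_w\circ\psi$, where $F_w=\int K(y,\cdot)\,\zeta_w(\mathrm dy)$ and $\|\zeta_w\|\le e^{2R^2}$. This function belongs to the reproducing kernel Hilbert space $\mathcal H$ of $K$, whose norm dominates the supremum norm.

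For the analysis, we choose one *witness* in each round that finds an uncertified word. Given the witnesses $w_1,\dots,w_k\in\mathcal U$, call a nonempty word $w$ *covered* if

$$\min_{c\in\mathbb R^k}\Big\{\|c\|_2^2+\tau^{-2}\Big\|F_w-\sum_jc_jF_{w_j}\Big\|_{\mathcal H}^2\Big\}\le1.\tag{D.2}$$

In that case $\|\mu_w-\sum_jc_j\mu_{w_j}\|\le\tau$, and so $|1-\sum_jc_j|\le\tau$. Put the missing mass on the empty word. The resulting coefficients sum to one, have $\ell_1$-norm at most $\sqrt k+1\le B$, and represent $\mu_w$ within $2\tau$.

If all nonempty prefixes of a word are covered, these coefficients satisfy (4.1), since $4\tau+2B\tau\le6B\tau$. An uncertified word therefore has an uncovered prefix. We take that prefix as the next witness.

Let $\mathbf G_k$ be the Gram matrix of the first $k$ witnesses. Adding a witness multiplies $\det(I+\tau^{-2}\mathbf G_k)$ by one plus the minimum in (D.2), hence by at least two. Expand this determinant in principal minors, and use (B.2) and $\sum_j\binom kj2^{-j}=(3/2)^k$:

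$$2^k\le\sum_j\binom kj\Big(\frac{e^{4R^2}}{\tau^2}\Big)^j\omega_j\le\Big(\frac32\Big)^k\max_j\Big(\frac{2e^{4R^2}}{\tau^2}\Big)^j\omega_j\le\Big(\frac32\Big)^ke^{O(L^{m+1})}.$$

Thus $k=O(L^{m+1})$. All words are certified before the cap on rounds is reached, and (2.1) follows.

The total number of steps is at most $L^{O(1)}A^{n+1}\epsilon^{-2}\log(2|\Sigma|)$. Since $\log L=o(\ell)$ and $\ell_\kappa(\tau)\sim\ell$, this is the claimed bound. $\square$

### D.2 Upper Bound in Theorem 5.3

Use $n=\lceil(1+\eta)2^{1/(m+1)}\ell_\kappa(\tau)\rceil$ and probe only the empty word. Choose any MDP with shared features that matches all estimates within $\tau$, and return its values. With probability at least $1-\epsilon/2$, the true MDP is such a match.

Mark the chosen model with primes and put $F(t)=\mu[t]-\mu'[t]'$. On this event, $|F(t)|\le2\tau$ for $|t|\le n+1$.

Consider $X_0\oplus X_0$ with norm $\|x\|+\|x'\|$, operators $P_\sigma\oplus P'_\sigma$, and test outcomes $x[t]-x'[t]'$. Each matrix in (C.1) is now a sum of two matrices covered by Lemma 3.3. Expanding in complementary minors shows that (C.1) holds with

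$$D_j=(4e^{2R^2})^j\max_{i\le j}\omega_i\omega_{j-i}.$$

By Lemma 3.3 and the convexity of $i^{1+1/m}\log^+i$, we have $\log(1/D_j)\sim cj^{1+1/m}\log j$ with $c=2^{-1/m}\kappa$. Since $\ell_c=2^{1/(m+1)}\ell_\kappa$, the proof of Theorem 5.1 applies to this space with our $n$, at accuracy $\tau$.

Apply it to $(\mu P_\sigma-\mu,\ \mu'P'_\sigma-\mu')$, which has norm at most four. We obtain $|F(\sigma t)-F(t)|\le4\tau$ for every $\sigma$ and $t$. Hence $|F(t)|\le4\tau|t|$, which is $o(\epsilon)$ for $|t|\le\lceil L^2\rceil$. Lemma 3.2 handles longer tests in both models, giving (2.1). $\square$

### D.3 Upper Bound in Theorem 5.4

Let $n=\lceil\log(8/\epsilon)/\log(1/\rho)\rceil$, and run complete episodes with uniform actions. Estimate the reward of $\pi$ at step $h$ by averaging

$$r_h(s_h,a_h)\prod_{i=\max\{1,h-n\}}^hA\pi_i(a_i\mid s_i).$$

By Lemma 3.2, the bias is at most $\rho^n\le\epsilon/8$. There are at most $H|\Sigma|^{n+1}$ distinct averages. By (D.1), $O(A^{n+1}\epsilon^{-2}\log(H|\Sigma|^{n+1}/\epsilon))$ episodes give (2.1) after clipping. Finally, $A^n=O(\epsilon^{-\vartheta})$. $\square$

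## E Proofs of the Lower Bounds

### E.1 Two Reductions

Take $\mathcal S=[0,1)^2$, write states as $(v,z)$, and let every rule in $\Sigma$ depend only on $v$. Call a learner *blind* if it observes only $v$ and the rewards, and its output policy depends only on $v$.

**Lemma E.1** (Hiding a Coordinate). *Suppose an $N$-step learner is $\epsilon$-optimal, or $\epsilon$-accurate, on one of the two classes in Definition 3.1. Then a blind $N$-step learner has the same property on all members of that class whose initial law has a density. The reduction preserves uniformly random actions.*

*Proof.* The blind learner feeds independent uniform values of $z$ to the given learner, and averages the output policy over $z$.

Fix an MDP and an integer $Q$. Draw independent uniform shifts $\theta_0,\dots,\theta_{Q-1}$, and let $\Theta(z)=Qz+\theta_{\lfloor Qz\rfloor}\pmod 1$. Compose the features, rewards and initial density with $(v,z)\mapsto(v,\Theta(z))$. This map preserves volume. The new MDP is therefore in the same class, and each policy in $\Sigma^H$ keeps its value.

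A state of the new MDP can be generated as follows. Draw a state of the original MDP, and independently choose one of the $Q$ cells of $[0,1)$. Report the preimage of the second coordinate in that cell. At the first visit to a cell, its unused shift makes the reported position uniform and independent of the original state.

Consider the $N$ training steps followed by one evaluation episode. After averaging over the shifts, this experiment couples with the blind experiment unless a cell repeats. A repeat has probability at most $(N+H)^2/Q$. Values and clipped estimates lie in $[0,1]$, so letting $Q\to\infty$ proves the lemma. $\square$

Next, let $M=A^n$. Let $v$ encode a uniform vector $\xi\in\mathcal A^M$, and let rule $\sigma_j$ play $\xi_j$. A *lock with signal $\Delta$* consists of $M$ models that appear as follows to a blind learner.

- Successive values of $v$ are independent and uniform. Whether a step is a *read* is determined by $v$ and $h$. Other steps have reward zero.
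- Given the visible past, a read in model $j$ has a Bernoulli reward. Its mean is $1/2+\Delta$ if the read is *$j$-informative*, and $1/2$ otherwise.
- Being $j$-informative is determined by the visible states and actions of the episode so far. It requires the preceding $n$ actions to agree with $\sigma_j$.
- Under the stationary policy $\sigma_j$, the expected fraction of $j$-informative steps is at least $p=1/(8n)$.

**Lemma E.2** (Cost of a Lock). *Let $n$ be sufficiently large and $\Delta=6\epsilon/p\le1/4$. A blind learner that is $2\epsilon$-optimal on a lock needs $N\ge cA^n/(n^5\epsilon^2)$ steps, where $c>0$ depends only on $A$.*

*Proof.* Consider $n$ consecutive values of $\xi$. Let $Y$ be the largest number of rules that prescribe the same action string on them. Each of the $M$ strings is prescribed by a $\mathrm{Bin}(M,1/M)$ number of rules. Thus $\mathbb E2^Y\le eM$, and $\mathbb EY\le\Lambda:=\log_2(eM)$. Whatever the actions, a step is $j$-informative for at most $\Lambda$ indices $j$ in expectation.

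Let $\mathbb P_0$ be the reference law in which every read has mean $1/2$. Under this law all blind policies have the same value $J_0$. For a blind Markov policy, let $F_j(\pi)$ be the expected fraction of $j$-informative steps. This does not depend on the model. Also $\sum_jF_j(\pi)\le\Lambda$, and the value of $\pi$ in model $j$ is $J_0+\Delta F_j(\pi)$.

Each informative read contributes at most $4\Delta^2$ to the divergence. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2N\Lambda$. By Pinsker's and Jensen's inequalities,

$$\frac1M\sum_j\mathbb E_jF_j(\widehat\pi)\le\frac\Lambda M+\sqrt{\frac{2\Delta^2N\Lambda}M}.$$

For large $n$, $\Lambda/M\le p/4$. If also $N\le p^2M/(32\Lambda\Delta^2)$, the right side is at most $p/2$. The average suboptimality is then at least $\Delta p/2=3\epsilon$. $\square$

### E.2 Proof of Theorem 5.2(ii)

The construction moves a signal through the singular directions of the kernel, one direction per step. It has a feedback parameter $\chi\in\{-1,0,1\}$, which is nonzero only in Appendix E.3.

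**Singular directions.** Choose $x_0,\dots,x_n\in\mathcal X$ attaining $\omega_{n+1}$. Let $W$ be their kernel matrix with rows normalized to sum to one. Then

$$(n+1)^{-(n+1)}\omega_{n+1}\le\det W\le1.$$

The matrix $W$ preserves the space of row vectors with sum zero, and its determinant on that space is $\det W$. The singular value decomposition gives orthonormal bases $(\mathbf e_i)$ and $(\mathbf f_i)$ of this space with

$$\mathbf e_iW=\lambda_i\mathbf f_i,\qquad\prod_{i=1}^n\lambda_i=\det W.$$

Let $\mathbf q$ be the uniform law on $\{0,\dots,n\}$, and put $\nu=\mathbf qW$ and $\varsigma=1/(3n+3)$. With $\delta_y$ the point mass at $y$, define

$$g_i(y)=\langle\delta_y-\nu,\mathbf f_i\rangle,\qquad\mathbf q_y=\mathbf q+\varsigma\Big((1+\chi g_n(y))\mathbf e_1+\sum_{i<n}g_i(y)\mathbf e_{i+1}\Big).$$

Since $\sum_ig_i(y)^2\le2$, the perturbation has Euclidean norm at most $3\varsigma=1/(n+1)$. So $\mathbf q_y$ is a probability vector. Put $G=\varsigma^n\det W\le1/4$. By Lemma 3.3,

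$$\log(1/G)\le(1+o(1))\kappa n^{1+1/m}\log n.\tag{E.1}$$

**The models.** Under the uniform law on $\mathcal S$, let $v$ encode $\xi$ and an independent read flag of probability $1/n$. Let $z$ encode independent uniform variables $y\in\{0,\dots,n\}$ and $U_1,U_2\in[0,1]$.

Set $\psi(s)=x_y$. In model $j$, set $\phi(s,a)=x_I$, where $I$ is generated from $U_1$. Its law is $\mathbf q_y$ if the step is not a read and $a=\xi_j$, and is $\mathbf q$ otherwise. The next $y$ then has law $W(I,\cdot)$, and all other components of the next state are fresh. Episodes start with $y\sim\nu$ and fresh other components.

For a parameter $\alpha\in(0,1/4]$, a read pays $\mathbf 1\{U_2\le1/2+\alpha g_n(y)\}$. Other steps pay zero. These are MDPs with shared features.

**What a blind learner sees.** Let $k$ be the number of consecutive steps, immediately before the current one in its episode, that were not reads and agreed with $\sigma_j$. Such steps reveal nothing about $y$. Every other step resets the law of the next $y$ to $\nu$.

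By induction, the conditional law of the current $y$ is $\nu+\sum_ia_i(k)\mathbf f_i$, where $a_i(0)=0$ and

$$a_1(k+1)=\varsigma\lambda_1(1+\chi a_n(k)),\qquad a_{i+1}(k+1)=\varsigma\lambda_{i+1}a_i(k).$$

A read has mean $1/2+\alpha a_n(k)$, and the recursion gives

$$a_n(k)=0\quad(k<n),\qquad a_n(k)=G\big(1+\chi a_n(k-n)\big)\quad(k\ge n).\tag{E.2}$$

**Parameters.** Take $\chi=0$ and $n=\lfloor(1-\eta)\ell\rfloor$. Call a read $j$-informative when $k\ge n$. Since $H\ge L\ge2n$, the expected fraction of such steps under $\sigma_j$ is

$$\frac{H-n}{H}\cdot\frac1n\Big(1-\frac1n\Big)^n\ge\frac1{8n}.$$

We have a lock with signal $\alpha G$. By (E.1) and (1.1), $G\ge\epsilon^{1-\eta}$, so $\alpha=48n\epsilon/G$ is admissible. Also $|\Sigma|=A^n\le1/\epsilon$. Lemmas E.1 and E.2 finish the proof. $\square$

### E.3 Lower Bound in Theorem 5.3

Use the same construction with a single rule that always plays action one. Compare the models $\chi=1$ and $\chi=-1$. Take $n=\lfloor(1-\eta)2^{-m/(m+1)}\ell\rfloor$. By (E.1) and (1.1), $G^2\ge\epsilon^{1-\eta}$, so $\alpha=160n\epsilon/G^2$ is admissible.

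By (E.2), the two read means agree when $k<2n$. When $k\ge2n$, their difference lies in $[2\alpha G^2,3\alpha G^2]$. Since $H\ge4n$, the two values of the policy differ by at least

$$2\alpha G^2\cdot\frac12\cdot\frac1n\Big(1-\frac1n\Big)^{2n}\ge10\epsilon.$$

Under uniform actions, a step has $k\ge2n$ with probability at most $A^{-2n}$. The divergence between the two blind experiments is therefore $O(NA^{-2n}n^2\epsilon^2)$.

The two expected absolute errors of any estimator sum to at least $10\epsilon(1-\mathrm{TV})$, where TV is the total variation distance between the experiments. Accuracy $\epsilon$ forces $\mathrm{TV}\ge4/5$. Pinsker's inequality and Lemma E.1 give $N=\Omega(A^{2n}/(n\epsilon)^2)$. Finally, $2n\sim(1-\eta)2^{1/(m+1)}\ell$. $\square$

### E.4 Lower Bound in Theorem 5.4

When features may change, one direction can be reused at every step. Fix $x\in\mathcal X$ with $\|x\|_2=R$. Let $z$ encode independent uniform signs $y,y'$ and a uniform $U\in[0,1]$. Set $\psi(s)=yx$ and start from the uniform law. If $\phi=\pm x$, the next sign $y$ has mean $\pm\rho$.

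Divide the episode into blocks of $n+2$ steps. In model $j$, each block works as follows.

- The first step uses $\phi=x$.
- The next $n$ steps use $\phi=yx$ if $a=\xi_j$, and $\phi=y'x$ otherwise.
- The last step is a read. It pays $\mathbf 1\{U\le1/2+\alpha y\}$ and uses $\phi=x$.

Steps outside complete blocks use $\phi=x$, and only reads give rewards.

Given the visible past, the sign at a read has mean $\rho^{n+1}$ if the preceding $n$ actions agreed with $\sigma_j$. Otherwise it has mean zero. Take $n=\lfloor(1-\eta)L/\log(1/\rho)\rfloor$. Since $H\ge L^2$, reads make up a fraction at least $1/(2n+4)\ge1/(8n)$ of the steps.

This is a lock with signal $\alpha\rho^{n+1}$. The choice $\alpha=48n\epsilon\rho^{-n-1}$ is at most $1/4$ for small $\epsilon$. Lemmas E.1 and E.2 give $N\ge\epsilon^{-2-(1-\eta)\vartheta+o(1)}$, with $|\Sigma|=A^n\le\epsilon^{-\vartheta}$. $\square$
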